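# Bayesian inference for invariant measures of diffusions in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory $(X_t:0\le t\le T)$ of the $d$-dimensional diffusion $dX_t=b(X_t)dt+dW_t$ with unknown periodic drift is observed. Its time average estimates the invariant measure $\mu_b$ efficiently in every dimension. We ask whether a posterior distribution for the drift can do the same. It can, if a Gaussian wavelet prior is assigned to the vector field $w=b+\nabla\Delta^{-1}|b|^2$. For every $d\ge1$ and every Hölder smoothness $s>0$, the posterior then contracts about the true drift at rate $(\log T/T)^{s/(2s+d)}$ in supremum norm. The same posterior satisfies functional Bernstein–von Mises theorems for $\mu_b$ and $b\mu_b$. Reversibility is not assumed. We also show that this change of variable cannot be replaced by a regular change of prior density. When $d\ge5$, Gaussian wavelet priors of high resolution on $b$ itself give a biased posterior for $\mu_b$. A regular reweighting can cancel this bias along all small gradient perturbations of a given drift if and only if that drift is reversible.

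## 1. Introduction

Let $b$ be a Hölder continuous, one-periodic vector field on $\mathbb R^d$ and let $W$ be a standard Brownian motion. Suppose that the solution of
$$dX_t=b(X_t)dt+dW_t,\qquad X_0=x_0,\tag{1}$$
is observed up to time $T$. Modulo $\mathbb Z^d$ the process has an invariant density $\mu_b$, which depends on $b$ through an elliptic equation. The occupation measure
$$\hat\mu_T(g)=\frac1T\int_0^Tg(X_t)dt\tag{2}$$
estimates $\int g\,d\mu_b$ at rate $1/\sqrt T$ with the smallest possible asymptotic variance. This holds in any dimension, and the drift need not be estimated. Functional limit theorems are given by Deo [9].

A Bayesian has no such shortcut. As Nickl and Ray [19] point out, for $d\ge2$ the invariant measure does not determine the likelihood, so the prior must describe the whole drift. They give $b$ a Gaussian wavelet prior truncated at $2^J\simeq T^{1/(2a+d)}$ and prove a Bernstein–von Mises theorem for $\mu_b$. It requires $d\le3$, $a>\max(3d/2-1,1)$, and a true drift of smoothness $s\ge a$ with $s>a+d/2-1$. For $d=2,3$ this excludes the choice $a=s$ that is optimal for estimating $b$. Giordano and Ray [12, 13] study reversible diffusions, and in [13] obtain Bernstein–von Mises theorems for real-valued functionals in any dimension, assuming $s>d$ for Gaussian priors. We know of no published result of this kind for non-reversible diffusions with $d\ge4$.

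This raises the following question. *Is there a prior on drift vector fields whose posterior for $\mu_b$ matches the time average (2) in every dimension and at every smoothness, while still recovering $b$ at the optimal rate?*

We show that there is. The Gaussian series of [19] is kept, but it is used to model
$$w=\Psi(b):=b+\nabla\Delta^{-1}|b|^2 .\tag{3}$$
The map $\Psi$ is a bijection on continuous vector fields. Up to a boundary term, it turns (1) into an exponential family with canonical parameter $w$ and mean parameter $b\mu_b$, and $\mu_b$ is an affine function of this mean parameter. Theorems 1–3 give supremum norm contraction and functional Bernstein–von Mises theorems for all $d\ge1$ and $s>0$. The number of parameters may be as large as $o(T/\log T)$.

We then ask whether one could keep the prior on a linear space of drifts and only adjust its density. Theorem 4 computes the posterior bias for such priors when $d\ge5$. Theorem 5 shows that the obstruction to removing it is exactly the non-reversible part of the drift.

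Several ideas come from earlier work. Tilting a generator by an additive functional and renormalising by the principal eigenfunction is classical in large deviation theory [7], and underlies exponential families of Markov chains [15]. The inverse of (3) is this construction for Brownian motion and the functional $\int w(X_t)\cdot dX_t$. That the posterior mean of a mean parameter can be found by integration by parts goes back to Diaconis and Ylvisaker [10]. We use the Laplace transform method and multiscale spaces of [4, 5, 6], and the Poisson equation as in [19]. Second-order posterior biases in other models are studied in [6, 21]. Integrability conditions for bias-removing priors in parametric models appear in [14, 22].

## 2. Main results

### 2.1 Notation and function spaces

Functions are defined on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to Lebesgue measure. We identify measures with their densities and write $\mu(g)=\int g\,d\mu$. We use the Sobolev spaces $H^t$ and $W^{k,p}$, the Besov spaces $B^t_{pq}$, and $C^s=B^s_{\infty\infty}$ for $s>0$. The continuous vector fields, with the supremum norm, are denoted by $\mathcal C$. The bounded Lipschitz distance between laws on a metric space $E$ is $\beta_E$.

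The operator $\Delta^{-1}$ vanishes on constants and inverts $\Delta$ on functions of mean zero. Both $\nabla\Delta^{-1}$ and
$$\mathcal K=2\Delta^{-1}\operatorname{div}$$
are convolutions with integrable kernels. They are therefore compact for the supremum norm. They also gain one derivative on the Besov scale.

Let $(\Phi_{lk})_{l\ge0,k}$ be the orthonormal basis of vector fields obtained coordinatewise from periodised tensor Daubechies wavelets. Their regularity is taken sufficiently large for the fixed parameters in each statement. Level $0$ consists of the constants. The levels $l\le J$ span $\mathbb V=V_J^{\otimes d}$, where
$$\dim V_J=N^d,\qquad N=2^J.$$
The $L^2$-projection $P_J$ onto this space has a kernel that is $O(N^d)$ and vanishes at distances larger than $C/N$. Moreover,
$$\Big\|\sum_kc_k\Phi_{lk}\Big\|_\infty\lesssim2^{ld/2}\max_k|c_k|,\qquad|\langle f,\Phi_{lk}\rangle|\lesssim2^{-ld/2}\min\big(\|f\|_\infty,2^{-ls}\|f\|_{C^s}\big).\tag{4}$$

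### 2.2 The canonical parameter; likelihood, prior and posterior

For $b\in\mathcal C$ let $L_b=\frac12\Delta+b\cdot\nabla$. Let $G_bg$ be the solution of $-L_bu=g-\mu_b(g)$ with $\int u=0$ (see Section 5). Put
$$m_b=b\mu_b,\qquad R_b\phi=\phi+\nabla G_b(b\cdot\phi).$$
We call $m_b$ the *flux*. The equation $L_b^*\mu_b=0$ can be written as
$$\mu_b=1+\mathcal Km_b.\tag{5}$$

**Proposition 1.** *(i) The map $\Psi$ is a $C^\infty$-diffeomorphism of $\mathcal C$ onto itself. Its inverse $w\mapsto b_w$ has derivative $R_{b_w}$ and satisfies $\|b_w\|_\infty\le C_d(1+\|w\|_\infty)$.*

*(ii) The map $m(w)=m_{b_w}$ is smooth from $\mathcal C$ to $\mathcal C$, and is the $L^2$-gradient of $\Lambda(w)=\frac12\|b_w\|_2^2$. With $b=b_w$, its derivative $H(w)$ satisfies*
$$\langle H(w)\phi,\phi'\rangle=\mu_b(R_b\phi\cdot R_b\phi').\tag{6}$$
*In particular $\Lambda$ is convex. The operator $H(w)$ is invertible on $\mathcal C$ and differs from multiplication by $\mu_b$ by a compact operator. Locally uniformly in $w$, $\langle H(w)\phi,\phi\rangle\lesssim\|\phi\|_2^2$.*

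The proof is in Section 5. By Girsanov's theorem, the log-likelihood of the observation $X^T=(X_t:t\le T)$ is
$$\ell_T(b)=\int_0^Tb(X_t)\cdot dX_t-\frac12\int_0^T|b(X_t)|^2dt .$$
Set $I_T(\phi)=T^{-1}\int_0^T\phi(X_t)\cdot dX_t$ and $\chi_w=-\Delta^{-1}|b_w|^2$. Then $b_w=w+\nabla\chi_w$ and $\frac12\Delta\chi_w+\frac12|b_w|^2=\Lambda(w)$. For $w\in\mathbb V$ we have $\chi_w\in C^2$, and Itô's formula gives
$$\ell_T(b_w)=T\big[I_T(w)-\Lambda(w)\big]+\chi_w(X_T)-\chi_w(X_0).\tag{7}$$

For $\alpha\ge0$ let $\Pi_T$ be the law on $\mathbb V$ of
$$\sum_{l\le J}\sum_k2^{-l(\alpha+d/2)}g_{lk}\Phi_{lk},\qquad g_{lk}\ \text{i.i.d. }N(0,1).\tag{8}$$
**Our prior for the drift is the law of $b_w$ with $w\sim\Pi_T$.** We write $\Pi_T(\cdot|X^T)$ for the resulting posterior.

Define $\hat m_T\in\mathbb V$ by $\langle\hat m_T,\phi\rangle=I_T(\phi)$ for $\phi\in\mathbb V$, and let $D\Phi_{lk}=T^{-1}2^{l(2\alpha+d)}\Phi_{lk}$. Apart from the boundary term in (7), the posterior density of $w$ is proportional to $e^{-TU}$, where
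$$U(w)=\Lambda(w)-\langle\hat m_T,w\rangle+\tfrac12\langle Dw,w\rangle,\qquad\nabla U(w)=P_Jm(w)-\hat m_T+Dw.\tag{9}$$
The function $U$ is strongly convex. We denote its minimiser by $\hat w_T$ and use $\hat b_T=b_{\hat w_T}$ as a point estimate.

Formula (9) explains the choice of prior. The centred flux is essentially the score of the posterior. A score has mean zero however many parameters there are, so no second-order bias can build up.

### 2.3 Contraction rates

The data are generated by a drift $b_0$, under a law $\mathbb P$. We write $\mu_0=\mu_{b_0}$, $m_0=m_{b_0}$, $w_0=\Psi(b_0)$, $G=G_{b_0}$ and $R=R_{b_0}$. For $b_0\in C^s$ we assume
$$2^{J(2s+d)}\gtrsim T/\log T,\qquad J\,2^{J(2\alpha+d)}=o(T),\tag{10}$$
and put $\varepsilon_T=(J2^{Jd}/T)^{1/2}$.

**Theorem 1.** *Let $d\ge1$, $s>0$ and $b_0\in C^s$, and assume (10). Then $\|\hat b_T-b_0\|_\infty=O_{\mathbb P}(\varepsilon_T)$, and for every $M_T\to\infty$,*
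$$\Pi_T\big(\|b-b_0\|_\infty>M_T\varepsilon_T\,\big|\,X^T\big)\to^{\mathbb P}0 .$$
*If $d\ge3$, then also $\Pi_T(\|\mu_b-\mu_0\|_\infty>M_T2^{-J}\varepsilon_T|X^T)\to^{\mathbb P}0$.*

For $\alpha<s$, condition (10) allows $2^J\simeq(T/\log T)^{1/(2s+d)}$. The two rates are then
$$(\log T/T)^{s/(2s+d)}\qquad\text{and}\qquad(\log T/T)^{(s+1)/(2s+d)} .$$
These are the usual minimax supremum norm rates for the drift and the invariant density; compare [1, 8, 24].

### 2.4 Bernstein–von Mises theorems for the flux and the invariant measure

Fix positive weights with $\gamma_l/\sqrt{l+1}\to\infty$. Following [5], let $\mathcal M$ be the completion of the finite wavelet sums in the norm
$$\|x\|_{\mathcal M}=\sup_{l,k}|\langle x,\Phi_{lk}\rangle|/\gamma_l .$$

**Theorem 2.** *Under the conditions of Theorem 1, there is a centred Gaussian law $\mathcal N_m$ on $\mathcal M$ with covariance $(\phi,\phi')\mapsto\mu_0(R\phi\cdot R\phi')$, and*
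$$\beta_{\mathcal M}\Big(\mathcal L\big(\sqrt T(m_b-m_{\hat b_T})\,|\,X^T\big),\mathcal N_m\Big)\to^{\mathbb P}0,\qquad\sqrt T(m_{\hat b_T}-m_0)\to^d\mathcal N_m\ \text{ in }\mathcal M .$$

**Theorem 3.** *Under the conditions of Theorem 1, let $r>d/2-1$ and $E=B^{-r}_{\infty\infty}$. Let $\mathcal N_\mu$ be the centred Gaussian law on $E$ with covariance $(g,g')\mapsto\mu_0(\nabla Gg\cdot\nabla Gg')$. Then*
$$\beta_E\Big(\mathcal L\big(\sqrt T(\mu_b-\mu_{\hat b_T})\,|\,X^T\big),\mathcal N_\mu\Big)\to^{\mathbb P}0,\qquad\sqrt T(\mu_{\hat b_T}-\mu_0)\to^d\mathcal N_\mu\ \text{ in }E .$$
*Moreover, $\sqrt T\,\|\mu_{\hat b_T}-\hat\mu_T\|_{H^{-r}}\to^{\mathbb P}0$.*

Since $r>d/2-1$ is arbitrary, Theorem 3 implies convergence in the spaces used for $d\le3$ in Theorems 5 and 6 of [19]. For $d\ge2$ the range of $r$ cannot be enlarged [9].

Both covariances are efficient. The LAN norm of the model is the $L^2(\mu_0)$-norm [19]. By (27) below, the derivatives of $b\mapsto\langle m_b,\phi\rangle$ and $b\mapsto\mu_b(g)$ are represented in $L^2(\mu_0)$ by $R\phi$ and $\nabla Gg$.

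For a single $g\in H^r$, Theorem 3 gives
$$\beta_{\mathbb R}\Big(\mathcal L\big(\sqrt T(\mu_b(g)-\hat\mu_T(g))\,|\,X^T\big),\,N\big(0,\mu_0(|\nabla Gg|^2)\big)\Big)\to^{\mathbb P}0.\tag{11}$$
Thus, for non-constant $g$, equal-tailed credible intervals have asymptotically exact coverage and optimal length. No undersmoothing is needed.

### 2.5 Priors on linear spaces of drifts

Now let $\Pi_T$ model $b$ itself, as in [19], and allow its density to be changed. Let $\varphi$ be the tensor scaling function on $\mathbb R^d$, with $\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega\cdot x}dx$, and put
$$\tau_T=\kappa\,2^{J(d-2)},\qquad\kappa=\frac2{(2\pi)^d}\int_{\mathbb R^d}\frac{|\hat\varphi(\omega)|^2}{|\omega|^2}\,d\omega .$$
The bias will be of order $\tau_T/T$. We therefore consider priors for $b$ on $\mathbb V$ of the form
$$d\Pi_T^F(b)\propto e^{\tau_TF_T(b)}d\Pi_T(b).$$
Call $(F_T)$ *regular* if each $F_T$ is differentiable and its $L^2$-gradient $\nabla F_T(b)\in\mathbb V$ satisfies, uniformly in $T,b,b'$,
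$$\|\nabla F_T(b)\|_\infty\le C,\qquad\|\nabla F_T(b)-\nabla F_T(b')\|_2\le C\|b-b'\|_\infty.\tag{12}$$
For smooth $b$ define
$$v_b=b-\tfrac12\nabla\log\mu_b,\qquad q_b=\tfrac12\nabla\log\mu_b+\tfrac2dv_b=\tfrac{d-2}{2d}\nabla\log\mu_b+\tfrac2db .\tag{13}$$
We have $\operatorname{div}(\mu_bv_b)=0$. The field $v_b$ vanishes exactly when $b$ is the gradient of a periodic function, that is, when the diffusion is reversible.

**Theorem 4.** *Let $d\ge5$, $2^J\simeq T^{1/(2a+d)}$ and $0\le\alpha<a\le d/2-2$, so that $\tau_T\gtrsim\sqrt T$. Let $(F_T)$ be regular and let $b_0,g$ be smooth. A draw $b$ from the posterior based on $\Pi_T^F$ can be constructed so that, under the joint law of data and draw,*
$$\mu_b(g)-\hat\mu_T(g)=\frac{\mathcal Z_T}{\sqrt T}+\frac{\tau_T}T\big(c_T(g)+o_{\mathbb P}(1)\big),\qquad c_T(g)=\big\langle\nabla F_T(P_Jb_0)-q_{b_0},\nabla Gg\big\rangle.\tag{14}$$
*Given $X^T$, the variable $\mathcal Z_T$ is centred normal, with variance tending to $\mu_0(|\nabla Gg|^2)$ in probability. If (11) holds for this posterior, then $c_T(g)\to0$.*

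Consider $F_T=0$. If $b_0$ is a gradient, then $q_{b_0}=b_0$ and $c_T(g)=\int g\,dx-\mu_0(g)$. The posterior behaves as if the particle had spent an additional time $\tau_T$ spread uniformly over the torus. For general $b_0$ and $g=L_{b_0}\log\mu_0$ we get $c_T(g)=\frac12\|\nabla\log\mu_0\|_2^2$, because $\int v_{b_0}\cdot\nabla\log\mu_0=-\int\mu_0v_{b_0}\cdot\nabla(1/\mu_0)=0$. So (11) fails whenever $\mu_0$ is not uniform.

**Theorem 5.** *Let $d,J,a,\alpha$ be as in Theorem 4.*

*(i) For every $M>0$ there is a regular $(F_T)$ such that $c_T(g)\to0$ for all smooth $g$ and all smooth gradient fields $b_0$ with $\|b_0\|_\infty<M$. If $a=d/2-2$, then (11) holds in all these cases.*

*(ii) Let $b_*$ be smooth and not a gradient. There are smooth functions $u_1,u_2$ with the following property. For every regular $(F_T)$, every sufficiently small circle about $0\in\mathbb R^2$ contains a point $t$ such that, for*
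$$b_0=b_*+t_1\nabla u_1+t_2\nabla u_2$$
*and some smooth $g$, we have $c_T(g)\not\to0$. In particular (11) fails.*

The prior of Section 2.2 escapes this obstruction because it is supported on the curved set $\Psi^{-1}(\mathbb V)$. We make no claim about weights that violate (12).

## 3. Proofs of Theorems 1–3

Condition (10) implies $J\simeq\log T$ and $N^{-s}\lesssim\varepsilon_T\to0$. It also gives $\lambda_T:=N^{2\alpha+d}/T\to0$. By (4), the operator $D$ has norm $O(\lambda_T)$ on $\mathbb V$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. By (3) and (5), $w_0$ and $m_0$ belong to $C^s$.

### 3.1 A concentration inequality for stochastic integrals

Write $M_t(y)=\int_0^ty(X_u)\cdot dW_u$, $Z(y)=M_T(y)/T$ and $\nu=\hat\mu_T-\mu_0$. For Hölder continuous $g$ and $\phi$, Itô's formula gives
$$\nu(g)=Z(\nabla Gg)+T^{-1}[Gg(X_0)-Gg(X_T)],\tag{15}$$
$$I_T(\phi)-\langle m_0,\phi\rangle=Z(\phi)+\nu(b_0\cdot\phi)=Z(R\phi)+O(\|\phi\|_\infty/T).\tag{16}$$

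**Lemma 1.** *There is $C=C(b_0)$ such that, for all Hölder continuous $y$ and all $x\ge1$,*
$$\mathbb P\Big(\sup_{t\le T}|M_t(y)|>C\big(\sqrt{Tx}\,\|y\|_2+x\|y\|_\infty\big)\Big)\le3e^{-x}.$$

*Proof.* Normalise $\|y\|_\infty=1$, and put $f=|y|^2$ and $t_0=1/\mu_0(f)$. By (15) with horizon $t_0$, from any starting point,
$$\mathbb E\int_0^{t_0}f(X_t)dt\le1+2\|Gf\|_\infty\le c.$$
By the Markov property the $n$-th moment of this integral is at most $n!c^n$ (Khasminskii's lemma [17]). Hence $\mathbb E\exp\big(\frac1{2c}\int_0^{t_0}f(X_t)dt\big)\le2$. Splitting $[0,T]$ into blocks of length $t_0$ gives
$$\mathbb E\exp\big([M(y)]_T/2c\big)\le2^{1+T\mu_0(f)} .$$
So $[M(y)]_T\le v:=2c(1+T\mu_0(f)+x)$ outside an event of probability $e^{-x}$. The exponential martingale inequality [20] states that $\mathbb P(\sup_{t\le T}|M_t|>\sqrt{2xv},\,[M]_T\le v)\le2e^{-x}$, and the result follows. ∎

Let $\|x\|_\circ=\sup_{l,k}|\langle x,\Phi_{lk}\rangle|/\sqrt{l+1}$. Closed balls of this norm are compact in $\mathcal M$. By (4),
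$$\|x\|_\infty\lesssim\varepsilon_T\sqrt T\,\|x\|_\circ,\qquad x\in\mathbb V.\tag{17}$$
Define the events
$$\Omega_M=\{\sqrt T\,\|\hat m_T-P_Jm_0\|_\circ\le M\}.$$
The operator $R$ is bounded on $L^2$ and on $\mathcal C$. Apply (16) and Lemma 1 to each $\Phi_{lk}$, $l\le J$, with $x=K(l+1)$ and $K$ large. Since $JN^d=o(T)$, a union bound gives
$$\lim_{M\to\infty}\liminf_{T\to\infty}\mathbb P(\Omega_M)=1 .$$
In Sections 3.2 and 3.3 we fix $M$, work on $\Omega_M$ and take $T$ large. Constants may depend on $M$, and all estimates are uniform over data in $\Omega_M$.

### 3.2 Estimates for the score

**Lemma 2.** *Fix $K$. Uniformly over $w\in\mathbb V$ with $\|w-w_0\|_\infty\le K\varepsilon_T$, we have $\sqrt T\|Dw\|_\circ\to0$ and*
$$\sqrt T\,\|m(w)-\hat m_T-\nabla U(w)\|_{\mathcal M}\to0.\tag{18}$$
*Also $\sqrt T\|m_0-P_Jm_0\|_{\mathcal M}\to0$.*

*Proof.* By (4), for $l\le J$,
$$\sqrt T|\langle Dw,\Phi_{lk}\rangle|\lesssim T^{-1/2}2^{l(2\alpha+d/2)}\varepsilon_T+T^{-1/2}2^{l(2\alpha+d/2-s)}.$$
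Both terms are geometric in $l$ and are $O(\lambda_T\sqrt J)$ at $l=J$. A term that increases with $l$ is therefore $O(\lambda_T\sqrt{l+1})$. If the second term does not increase, it is at most $T^{-1/2}$. This proves the first claim.

For $l>J$, the local Lipschitz property of $m$ and (4) give
$$\sqrt T|\langle m(w),\Phi_{lk}\rangle|\lesssim\sqrt T\,2^{-ld/2}(\varepsilon_T+2^{-ls})\lesssim\sqrt J=o(\gamma_l),$$
and the same holds for $m_0$. Since $m(w)-\hat m_T-\nabla U(w)=(I-P_J)m(w)-Dw$, the remaining claims follow. ∎

Write $B(t)=\{w\in\mathbb V:\|w-\hat w_T\|_\infty\le t\}$.

**Lemma 3.** *We have $\|\hat w_T-w_0\|_\infty\lesssim\varepsilon_T$. There are $\varrho,c>0$ such that, for $w\in B(3\varrho)$ and $\phi\in\mathbb V$,*
$$\|w-\hat w_T\|_\infty\le c\|\nabla U(w)\|_\infty,\qquad\langle\nabla^2U(w)\phi,\phi\rangle\le c\|\phi\|_2^2.\tag{19}$$

*Proof.* Operator norms here refer to $\|\cdot\|_\infty$. Write $H_0=H(w_0)=\mu_0+H_1$ with $H_1$ compact. Since $P_J\to I$ strongly on $\mathcal C$, we have $\|(I-P_J)H_1\|\to0$. The kernel of $P_J$ is local and $\mu_0$ is uniformly continuous, so $\|P_J\mu_0-\mu_0P_J\|\to0$. Hence $\|(I-P_J)H_0P_J\|\to0$.

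Let $A_0=P_JH_0+D$, acting on $\mathbb V$. As $H_0$ is invertible, for $\phi\in\mathbb V$,
$$\|\phi\|_\infty\lesssim\|H_0\phi\|_\infty\le\|A_0\phi\|_\infty+o(1)\|\phi\|_\infty .$$
Thus $\|A_0^{-1}\|=O(1)$.

We have $\nabla^2U(w)-A_0=P_J(H(w)-H_0)$, and $H$ is continuous. So for some fixed $\varrho>0$, the map $w\mapsto w-A_0^{-1}\nabla U(w)$ is $\frac12$-Lipschitz on $\{w\in\mathbb V:\|w-w_0\|_\infty\le4\varrho\}$. By (9), (17) and Lemma 2,
$$\|\nabla U(P_Jw_0)\|_\infty\lesssim N^{-s}+\varepsilon_T\lesssim\varepsilon_T .$$
The contraction principle gives a zero of $\nabla U$ within $O(\varepsilon_T)$ of $P_Jw_0$. By strict convexity this zero is $\hat w_T$. The $\frac12$-Lipschitz bound gives the first inequality in (19). The second follows from Proposition 1, after decreasing $\varrho$ if necessary. ∎

### 3.3 Localisation of the posterior

Let $\tilde\Pi$ be the probability measure on $\mathbb V$ with density proportional to $e^{-TU}$. The bounds (19) hold only on a supremum norm ball, and for small $s$ an $L^2$-contraction rate does not place the posterior in that ball. We show instead that an annulus around $\hat w_T$ carries almost no mass at any temperature, and then use continuity in the temperature.

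**Lemma 4.** *(i) For some constant $K$, $\tilde\Pi(B(K\varepsilon_T))\ge1-5/T$.*

*(ii) $\lim_{K'\to\infty}\limsup_{T\to\infty}\sup_{\Omega_M}\tilde\Pi(\sqrt T\|\nabla U(w)\|_\circ>K')=0$.*

*(iii) The total variation distance between $\tilde\Pi$ and the posterior law of $w$ is $O(\varepsilon_T)$.*

*Proof.* For $\theta\ge1$ let $\tilde\Pi_\theta$ have density proportional to $e^{-\theta TU}$. Take $l\le J$, $|u|\le\sqrt{J+1}$ and $t=u/(\theta\sqrt T)$. Then $\|t\Phi_{lk}\|_\infty\lesssim\varepsilon_T\to0$. By (19), for $w\in B(2\varrho)$,
$$U(w-t\Phi_{lk})\le U(w)-t\langle\nabla U(w),\Phi_{lk}\rangle+ct^2.$$
Multiply by $-\theta T$, exponentiate and integrate over $B(2\varrho)$. Translation invariance of Lebesgue measure gives
$$\int_{B(2\varrho)}e^{u\sqrt T\langle\nabla U(w),\Phi_{lk}\rangle}\,d\tilde\Pi_\theta(w)\le e^{cu^2}.\tag{20}$$

(i) Take $u=\pm\sqrt J$ in (20). The subset of $B(2\varrho)$ where some coefficient of $\nabla U(w)$ exceeds $K_1\sqrt{J/T}$ in modulus has mass at most $2dN^de^{-(K_1-c)J}$. This is at most $T^{-2}$ for large $K_1$. On the rest of $B(2\varrho)$, (4) and (19) give $\|w-\hat w_T\|_\infty\le K\varepsilon_T$ for some constant $K$. Hence
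$$\tilde\Pi_\theta\big(B(2\varrho)\setminus B(K\varepsilon_T)\big)\le T^{-2}\qquad\text{for all }\theta\ge1.\tag{21}$$

Let $f(w)\in[0,1]$ be the function of $\|w-\hat w_T\|_\infty$ that equals $1$ on $B(\varrho)$, vanishes outside $B(2\varrho)$, and is linear in between. It is $O(N^{d/2})$-Lipschitz for $\|\cdot\|_2$. We have $\theta T\nabla^2U\ge TD\ge I$ everywhere, so the Brascamp–Lieb inequality [3] and (21) give
$$\operatorname{Var}_{\tilde\Pi_\theta}(f)\le\int\|\nabla f\|_2^2\,d\tilde\Pi_\theta\le CN^dT^{-2}\le1/T .$$
With $p_\theta=\int f\,d\tilde\Pi_\theta$, it follows that
$$p_\theta(1-p_\theta)=\operatorname{Var}_{\tilde\Pi_\theta}(f)+\int f(1-f)\,d\tilde\Pi_\theta\le2/T.$$
For fixed $T$ and fixed data, $p_\theta$ is continuous in $\theta$. It tends to $1$ as $\theta\to\infty$, because $\tilde\Pi_\theta$ concentrates at $\hat w_T$. By the last display it never equals $\frac12$. Hence $p_1>\frac12$, and so $p_1\ge1-4/T$. Together with (21) this proves (i).

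(ii) Take $\theta=1$ and $u=\pm\sqrt{l+1}$ in (20). By (i), the probability in question is at most $5/T+\sum_{l\ge0}2d\,2^{ld}e^{-(K'-c)(l+1)}$.

(iii) By (7), the density of the posterior with respect to $\tilde\Pi$ is proportional to $e^{\rho(w)}$, where
$$\rho(w)=(\chi_w-\chi_{w_0})(X_T)-(\chi_w-\chi_{w_0})(X_0).$$
Recall that $\nabla\chi_w=b_w-w$. Proposition 1(i) gives $|\rho(w)|\lesssim\|w-w_0\|_\infty$ for all $w$, by smoothness near $w_0$ and by linear growth away from it.

Borell's lemma [2] says that if a symmetric convex set has mass $p>\frac12$ under a log-concave law, then the complement of its dilation by $t\ge1$ has mass at most $((1-p)/p)^{(t+1)/2}$. By (i), $\|w-\hat w_T\|_\infty/\varepsilon_T$ therefore has a bounded exponential moment under $\tilde\Pi$. With Lemma 3 this yields $\int|e^\rho-1|\,d\tilde\Pi\lesssim\varepsilon_T$, which proves (iii). ∎

### 3.4 Conclusion of the proofs

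By Lemma 4(iii), and since $M$ is arbitrary, it suffices to prove the statements about the posterior for $\tilde\Pi$, uniformly on $\Omega_M$.

*Proof of Theorem 1.* The claims about the drift follow from Lemmas 3 and 4(i), since $w\mapsto b_w$ is locally Lipschitz. For the invariant density, write
$$P_J(m(w)-m_0)=\nabla U(w)+(\hat m_T-P_Jm_0)-Dw .$$
By Lemmas 2 and 4, this has $\|\cdot\|_\circ$-norm $O(T^{-1/2})$ in $\tilde\Pi$-probability. At levels $l>J$ the coefficients of $m(w)-m_0$ are $O(2^{-ld/2}\varepsilon_T)$. For $d\ge3$, (5) now gives, in $\tilde\Pi$-probability,
$$\|\mu_b-\mu_0\|_\infty\lesssim\|m_b-m_0\|_{B^{-1}_{\infty1}}=O\Big(\sum_{l\le J}2^{l(d/2-1)}\sqrt{J/T}+\sum_{l>J}2^{-l}\varepsilon_T\Big)=O(\varepsilon_T/N).\qquad∎$$

*Proof of Theorem 2.* Let $\phi$ be a fixed finite wavelet sum. By continuity of $H$ and $\|D\|\to0$, uniformly in $w\in B(2K\varepsilon_T)$,
$$T\big[U(w)-U(w-\phi/\sqrt T)\big]=\sqrt T\langle\nabla U(w),\phi\rangle-\tfrac12\langle H_0\phi,\phi\rangle+o(1).$$
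Translating the variable of integration gives
$$\int_{B(2K\varepsilon_T)}e^{\sqrt T\langle\nabla U(w),\phi\rangle}d\tilde\Pi(w)=e^{\langle H_0\phi,\phi\rangle/2+o(1)}\;\tilde\Pi\big(B(2K\varepsilon_T)-\phi/\sqrt T\big).$$
The translated ball eventually contains $B(K\varepsilon_T)$, so its mass tends to one. By (6), the finite-dimensional distributions of $\sqrt T\nabla U(w)$ converge to those of $\mathcal N_m$. Lemma 4(ii) gives tightness in $\mathcal M$. So $\mathcal N_m$ exists on $\mathcal M$ and is the limit law of $\sqrt T\nabla U(w)$.

Apply (18) to $w$ and to $\hat w_T$, where $\nabla U$ vanishes. This proves the first assertion, and also shows that
$$\sqrt T\,\|m_{\hat b_T}-\hat m_T\|_{\mathcal M}\to^{\mathbb P}0.\tag{22}$$

By (15), $\hat\mu_T(|R\phi|^2)\to\mu_0(|R\phi|^2)$ in probability. The martingale central limit theorem and (16) then show that the finite-dimensional distributions of $\sqrt T(\hat m_T-P_Jm_0)$ converge to those of $\mathcal N_m$. The events $\Omega_M$ give tightness. The second assertion follows from (22) and the last claim of Lemma 2. ∎

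*Proof of Theorem 3.* Take $\gamma_l=2^{l(r+1-d/2)}$. Then $\mathcal M$ embeds into $B^{-r-1}_{\infty\infty}$, so $\mathcal K:\mathcal M\to E$ is bounded. The two limit theorems follow from Theorem 2 and (5). To identify the covariance, note that $\langle\mathcal Kx,g\rangle=\langle x,\phi_g\rangle$ with $\phi_g=-2\nabla\Delta^{-1}g$, and that $R\phi_g=\nabla Gg$ by (28) below.

For the last assertion choose $r'\in(d/2-1,r)$, so that $B^{-r'}_{\infty\infty}\subset H^{-r}$. By (22) it suffices to compare $\hat\mu_T$ with $1+\mathcal K\hat m_T$. Itô's formula for $\Delta^{-1}g$ gives $\hat\mu_T(g)=\int g+I_T(\phi_g)+O(\|\Delta^{-1}g\|_\infty/T)$. With $\phi_g^\perp=\phi_g-P_J\phi_g$, we obtain
$$\hat\mu_T(g)-\langle1+\mathcal K\hat m_T,g\rangle=\langle\mathcal K(m_0-P_Jm_0),g\rangle+\big[I_T(\phi^\perp_g)-\langle m_0,\phi^\perp_g\rangle\big]+O(\|\Delta^{-1}g\|_\infty/T).$$
By Lemma 2, the first term defines a functional of $H^{-r}$-norm $o(T^{-1/2})$.

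Evaluate the other two terms on the trigonometric basis $g=e_n$. By (16), their expected squared $H^{-r}$-norm is at most a constant times
$$\frac1T\sum_{n\ne0}|n|^{-2r}\big(\|\phi_{e_n}^\perp\|_\infty^2+T^{-1}|n|^{-4}\big).$$
We have $\|\phi^\perp_{e_n}\|_\infty\lesssim1/|n|$, and this norm tends to zero for each fixed $n$. Since $2r+2>d$, dominated convergence shows that the display is $o(1/T)$. ∎

## 4. Proofs for Section 2.5

In this section $\mu=\mu_0$, $f=\nabla Gg$, $\delta=(N^d/T)^{1/2}$ and $\epsilon=\delta/N$. Thus $\delta$ decays polynomially in $T$, and $\tau_T/T=\kappa\epsilon^2\gtrsim T^{-1/2}$.

We write $Y_T\prec y_T$ if $Y_T=O_{\mathbb P}(T^cy_T)$ for every $c>0$. A term is *negligible* if it is $o_{\mathbb P}(\epsilon^2)$. Terms $\prec\epsilon^2\delta$, $\prec\delta T^{-1/2}$ or $\prec1/T$ are negligible.

Let $(\varphi_k)$ be the orthonormal basis of periodised scaling functions of $V_J$, with $\varphi_k$ supported within $C/N$ of $x_k=k/N$. Operators on $V_J$ act coordinatewise on $\mathbb V$. Put $\Gamma=P_J\mu$ and $\Gamma_0\varphi_k=\mu(x_k)\varphi_k$.

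### 4.1 Two lemmas on quadratic forms

Let $\mathsf Bh=\nabla G(f\cdot h)$. For a symmetric operator $C$ on $V_J$, put $\Theta(C)=\operatorname{tr}_{\mathbb V}(P_J\,\mu\,\mathsf B\,C)$.

**Lemma 5.** *We have $|\Theta(C)|\lesssim N^{d-2}\|C\|_{2\to2}$ and $\Theta(\Gamma_0^{-1})=-\tau_T(\langle q_{b_0},f\rangle+o(1))$.*

*Proof.* Let $\mathsf Y=\sum_j\mu\,\partial_jG\,f_j$, where functions act by multiplication, and let $\mathsf H=(\mathsf Y+\mathsf Y^*)/2$. Since $C$ is symmetric, $\Theta(C)=\operatorname{tr}_{V_J}(P_J\mathsf HC)$.

We use the classical symbol calculus [23]. Up to lower order terms, a product has symbol $pp'-i\nabla_\omega p\cdot\nabla_xp'$, and an adjoint has symbol $\bar p-i\nabla_\omega\cdot\nabla_x\bar p$. The operator $G$ inverts $-L_{b_0}$ modulo smoothing operators, so its symbol is $2|\omega|^{-2}+4i(b_0\cdot\omega)|\omega|^{-4}$ modulo order $-4$. Put
$$c_{ij}(\omega)=\partial_{\omega_i}(\omega_j|\omega|^{-2})=\delta_{ij}|\omega|^{-2}-2\omega_i\omega_j|\omega|^{-4}.$$
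Modulo order $-3$, the symbol of $\mathsf Y$ is $y_1+y_2$, where
$$y_1=2i\mu\frac{f\cdot\omega}{|\omega|^2},\qquad y_2=2\mu\sum_{i,j}c_{ij}\partial_if_j-4\mu\frac{(f\cdot\omega)(b_0\cdot\omega)}{|\omega|^4}.$$
The symbol of $\mathsf Y^*$ is $-y_1+y_2-2\sum c_{ij}\partial_i(\mu f_j)$. So $\mathsf H$ has order $-2$, with principal symbol
$$\sum_{i,j}c_{ij}(\mu\partial_if_j-f_j\partial_i\mu)-4\mu\frac{(f\cdot\omega)(b_0\cdot\omega)}{|\omega|^4}=\sum_{i,j}a_{ij}(x)\frac{\omega_i\omega_j}{|\omega|^4}.$$
Here the $a_{ij}$ are smooth and
$$\sum_ia_{ii}=(d-2)(\mu\operatorname{div}f-f\cdot\nabla\mu)-4\mu\,b_0\cdot f .$$

As $d\ge5$, the Sobolev embedding gives $\|\varphi_k\|_{H^{-t}}\lesssim N^{-t}$ for $t=1,2$. Since $\mathsf H:H^{-1}\to H^1$ is bounded, the trace norm of $P_J\mathsf HP_J$ is $\lesssim\sum_k\|\varphi_k\|_{H^{-1}}^2\lesssim N^{d-2}$. This proves the first claim.

Let $E_{ij}$ be the Fourier multiplier $\omega_i\omega_j|\omega|^{-4}$, set to zero at $\omega=0$. In $\langle\mathsf H\varphi_k,\varphi_k\rangle$, the part of $\mathsf H$ of order $-3$ contributes $O(N^{-3})$. Replacing $a_{ij}$ by $a_{ij}(x_k)$ on the support of $\varphi_k$ also costs $O(N^{-3})$. By Parseval's identity,
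$$N^2\langle E_{ij}\varphi_k,\varphi_k\rangle=N^{-d}\sum_{0\ne\omega\in(2\pi/N)\mathbb Z^d}\frac{\omega_i\omega_j}{|\omega|^4}|\hat\varphi(\omega)|^2\to\frac{\kappa}{2d}\delta_{ij},$$
because $|\hat\varphi|$ is invariant under permutations and sign changes of the coordinates. Dividing by $\mu(x_k)$ and summing over $k$ gives
$$N^{2-d}\,\Theta(\Gamma_0^{-1})\to\frac\kappa{2d}\int\frac{\sum_ia_{ii}}\mu=-\kappa\langle q_{b_0},f\rangle.\qquad∎$$

Let $(\phi_i)$ be the basis of $\mathbb V$ formed coordinatewise from the $\varphi_k$.

**Lemma 6.** *Let $B$ be a non-random linear map from $\mathbb V$ to Hölder continuous vector fields, with $\|B\phi\|_p\lesssim\|\phi\|_p$ for $p=2,\infty$. Then*
$$\sum_iZ(\phi_i)Z(B\phi_i)-\frac1T\sum_i\mu(\phi_i\cdot B\phi_i)\prec\delta T^{-1/2}.$$

*Proof.* By Itô's product rule, $T^2$ times the first sum equals $\int_0^Ty_t(X_t)\cdot dW_t+T\hat\mu_T(\sigma)$, where
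$$y_t=B\Big(\sum_iM_t(\phi_i)\phi_i\Big)+\sum_iM_t(B\phi_i)\phi_i,\qquad\sigma=\sum_i\phi_i\cdot B\phi_i .$$
The supports of the $\phi_i$ have bounded overlap. Hence $\|\sigma\|_\infty\lesssim N^d$, and Lemma 1 gives $\mathbb E\|y_t\|_\infty^2\lesssim N^dT\log^2T$. The stochastic integral is thus $\prec TN^{d/2}$. By (15), $T\nu(\sigma)\prec\sqrt TN^d\le TN^{d/2}$. Dividing by $T^2$ proves the claim. ∎

### 4.2 Proof of Theorem 4

**Step 1: the Gram operator.** Define $A$ on $V_J$ by $\langle Av,v'\rangle=\hat\mu_T(vv')+\langle Dv,v'\rangle$, and let $\bar A=\Gamma+D$. The matrix of $A-\bar A$ has entries $\nu(y)$ with $y=\varphi_k\varphi_{k'}$, and boundedly many of them are non-zero in each row. The Sobolev embedding gives
$$\|\nabla Gy\|_2\lesssim\|y\|_{H^{-1}}\lesssim N^{d/2-1},\qquad\|Gy\|_\infty+\|\nabla Gy\|_\infty\lesssim\|y\|_p\lesssim N^{d-d/p}\quad(p>d).$$
By (15), Lemma 1 and a union bound, the largest entry is $\prec\epsilon+N^{d-1}/T\lesssim\epsilon$. Therefore, in the operator norms of both $\|\cdot\|_2$ and $\|\cdot\|_\infty$,
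$$\|A-\bar A\|\prec\epsilon,\qquad\|\Gamma-\Gamma_0\|\lesssim1/N,\qquad\|D\|\to0.\tag{23}$$
In particular $A^{-1}$, $\bar A^{-1}$ and $\bar A^{-1}\Gamma\bar A^{-1}$ all equal $\Gamma_0^{-1}+o_{\mathbb P}(1)$. Also $A^{-1}P_J(\mu f)\to f$ in $L^2$, in probability, since $\Gamma^{-1}P_J\mu$ is the $L^2(\mu)$-projection onto $\mathbb V$.

**Step 2: a representation of the posterior draw.** Let $\bar b=A^{-1}\hat m_T$. The posterior density is proportional to
$$\exp\big(-\tfrac T2\langle A(b-\bar b),b-\bar b\rangle+\tau_TF_T(b)\big).$$
Given the data, it is the invariant law of the Langevin equation
$$dY_t=\Big[-(Y_t-\bar b)+\frac{\tau_T}TA^{-1}\nabla F_T(Y_t)\Big]dt+\sqrt{2/T}\,A^{-1/2}dW'_t$$
on $\mathbb V$, where $W'$ is an independent Brownian motion. Take a stationary solution indexed by $t\in\mathbb R$ and set $b=Y_0$. Variation of constants gives
$$b=\bar b+\xi+\frac{\tau_T}T\eta,\qquad\xi\,|\,X^T\sim N\big(0,(TA)^{-1}\big),\qquad\eta=\int_{-\infty}^0e^tA^{-1}\nabla F_T(Y_t)\,dt .$$
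By (12) and (23), $\|\eta\|_\infty\le C$ on a set of data of probability tending to one.

Let $z=\sum_iZ(\phi_i)\phi_i$, $\zeta=\bar A^{-1}z$ and $\bar h=\bar b-P_Jb_0$. For any fixed smooth field $y$ and sufficiently regular wavelets, (4) gives $N^d\|y-P_Jy\|_\infty+\|DP_Jy\|_\infty\lesssim1/T$. Since $\langle\hat m_T,\phi\rangle=\hat\mu_T(b_0\cdot\phi)+Z(\phi)$, it follows that
$$\|A\bar h-z\|_\infty\lesssim1/T.\tag{24}$$

Let $\|\cdot\|_-$ be the norm dual to $W^{1,1}$. As $W^{1,1}\subset B^1_{1\infty}$,
$$\|h\|_-\lesssim\sum_l2^{l(d/2-1)}\max_k|\langle h,\Phi_{lk}\rangle| .$$
The largest wavelet coefficients of $\zeta$ and $\xi$ are $\prec T^{-1/2}$, by Lemma 1 and Gaussian tail bounds respectively. With $h=b-b_0$, (23) and (24) now give
$$\|\bar h-\zeta\|_\infty+\|h-\zeta-\xi\|_\infty\prec\epsilon\delta,\qquad\|y\|_\infty\prec\delta\ \text{ and }\ \|y\|_-\prec\epsilon\quad\text{for }y\in\{\zeta,\xi,h\}.\tag{25}$$

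**Step 3: expansion of the invariant measure.** The operator $S_h=h\cdot\nabla G$ satisfies
$$\|S_hv\|_2\lesssim\|h\|_\infty\|v\|_{H^{-1}},\qquad\|S_hv\|_{H^{-1}}\lesssim\|h\|_-\|v\|_2 .$$
The second bound holds because a product of two $H^1$ functions lies in $W^{1,1}$. Applying (27) three times gives
$$\mu_b(g)-\mu(g)=\mu(h\cdot f)+\mathcal Q(h,h)+\mu_b(S_h^3g),\qquad\mathcal Q(h,h')=\mu(S_hS_{h'}g)=\langle h,\mu\mathsf Bh'\rangle .$$
By (5), $\|\mu_b\|_{H^1}$ is bounded for $b$ near $b_0$. The last term is therefore $\lesssim\|h\|_-^2\|h\|_\infty\prec\epsilon^2\delta$. Similarly,
$$|\mathcal Q(h,h')|\lesssim\min\big(\|h\|_-\|h'\|_\infty,\ \|h\|_\infty\|h'\|_-\big).$$
By (25), we may replace $\mathcal Q(h,h)$ by $\mathcal Q(\zeta+\xi,\zeta+\xi)$ with negligible error. Given the data, the two cross terms are centred normal with standard deviation $\lesssim\|\zeta\|_2T^{-1/2}$, so they are negligible too.

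For the linear term, test (24) against $P_Jf$. This gives
$$\mu(\bar h\cdot P_Jf)+\nu(\bar h\cdot P_Jf)-Z(P_Jf)\prec1/T .$$
By (23) and (25), $\nu((\bar h-\zeta)\cdot P_Jf)\prec\epsilon^2\delta$. By (15), $Z(f)=\nu(g)+O(1/T)$. So $\mu(\bar h\cdot f)=\nu(g)-\nu(\zeta\cdot f)$ up to negligible terms. Altogether, up to negligible terms,
$$\mu_b(g)-\hat\mu_T(g)=\mu(\xi\cdot f)+\frac{\tau_T}T\mu(\eta\cdot f)+\mathcal Q(\xi,\xi)+\mathcal Q(\zeta,\zeta)-\nu(\zeta\cdot f).\tag{26}$$

**Step 4: evaluation.** The last three quantities in (26) are traces, up to negligible errors.

- Given the data, $\mathcal Q(\xi,\xi)$ is a Gaussian quadratic form with mean $T^{-1}\Theta(A^{-1})$ and variance $O_{\mathbb P}(N^d/T^2)$.
- Lemma 6 with $B=\bar A^{-1}P_J\mu\mathsf B\bar A^{-1}$ approximates $\mathcal Q(\zeta,\zeta)$ by $T^{-1}\Theta(\bar A^{-1}\Gamma\bar A^{-1})$.
- Identity (15) and Lemma 6 with $B=\mathsf B\bar A^{-1}$ approximate $\nu(\zeta\cdot f)$ by $T^{-1}\Theta(\bar A^{-1})$.

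By Step 1 and Lemma 5, each of the three equals $-(\tau_T/T)(\langle q_{b_0},f\rangle+o_{\mathbb P}(1))$. The last two therefore cancel in (26).

By stationarity and (12),
$$\mathbb E\big[\|\eta-A^{-1}\nabla F_T(P_Jb_0)\|_2\,\big|\,X^T\big]\lesssim\mathbb E\big[\|Y_0-P_Jb_0\|_\infty\,\big|\,X^T\big]\to^{\mathbb P}0 .$$
Since $A^{-1}P_J(\mu f)\to f$, we get $\mu(\eta\cdot f)=\langle\nabla F_T(P_Jb_0),f\rangle+o_{\mathbb P}(1)$. For the same reason, $\mathcal Z_T=\sqrt T\mu(\xi\cdot f)$ has conditional variance tending to $\mu(|f|^2)$. This proves (14).

Finally, suppose that $c_T(g)\ge c>0$ along a subsequence; then $f\ne0$. Since $\tau_T\gtrsim\sqrt T$, (14) gives $\liminf\mathbb P(\mu_b(g)>\hat\mu_T(g))>\frac12$ along this subsequence. This contradicts (11). The case $c_T(g)\le-c$ is symmetric. ∎

### 4.3 Proof of Theorem 5

(i) Let $\Upsilon\in C^2(\mathbb R^d)$ have bounded first and second derivatives, with $\Upsilon(y)=|y|^2/2$ for $|y|\le M$. The functional $F_T(b)=\int\Upsilon(b(x))dx$ has gradient $P_J[\nabla\Upsilon(b)]$, so it is regular. For $b_0$ as in the statement and large $T$, $\nabla F_T(P_Jb_0)=P_Jb_0$, which converges to $b_0=q_{b_0}$. If $a=d/2-2$, then $\tau_T\simeq\sqrt T$, and (14) gives (11).

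(ii) Let $b(t)=b_*+t_1\nabla u_1+t_2\nabla u_2$, and define the smooth functions
$$p_i(t)=\langle q_{b(t)},\nabla u_i\rangle=\tfrac2d\langle b(t),\nabla u_i\rangle-\tfrac{d-2}{2d}\langle\log\mu_{b(t)},\Delta u_i\rangle,\qquad i=1,2 .$$
For $b_0=b(t)$ and $g_i=-L_{b(t)}u_i$ we have $\nabla Gg_i=\nabla u_i$. Hence
$$c_T(g_i)=\partial_{t_i}\big[F_T(P_Jb(t))\big]-p_i(t).$$
Suppose both $c_T(g_i)$ tend to zero at every point of a circle. An exact form integrates to zero, so (12) and dominated convergence give $\oint(p_1dt_1+p_2dt_2)=0$. By Green's theorem it suffices to find $u_1,u_2$ with $\partial_1p_2(0)\ne\partial_2p_1(0)$.

Write $\mu=\mu_{b_*}$, $v=v_{b_*}\not\equiv0$, $\tilde b=b_*-2v$ and $\psi_i=\partial_{t_i}\log\mu_{b(t)}|_{t=0}$. Differentiating $L_{b(t)}^*\mu_{b(t)}=0$ gives
$$L_{b_*}^*(\mu\psi_i)=\operatorname{div}(\mu\nabla u_i).$$
Since $\operatorname{div}(\mu v)=0$, the left side equals $\mu L_{\tilde b}\psi_i$. The right side equals $2\mu(L_{\tilde b}u_i+v\cdot\nabla u_i)$. So $y_i=\psi_i-2u_i$ solves $L_{\tilde b}y_i=2v\cdot\nabla u_i$. It follows that
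$$\|\nabla y_i\|_2\lesssim\|v\cdot\nabla u_i\|_{H^{-1}}\lesssim\|u_i\|_2,\qquad\Delta\psi_i=2\Delta u_i+4v\cdot\nabla u_i-2\tilde b\cdot\nabla y_i .$$
The terms that are symmetric in $u_1,u_2$ cancel, and we are left with
$$\partial_1p_2(0)-\partial_2p_1(0)=\frac{2(d-2)}d\int v\cdot(u_1\nabla u_2-u_2\nabla u_1)+O(\|u_1\|_2\|u_2\|_2).$$
Choose a smooth $\chi$ with $\int\chi^2v\ne0$. For $n\in\mathbb Z^d$ let $u_1=\chi\cos(2\pi n\cdot x)$ and $u_2=\chi\sin(2\pi n\cdot x)$. The integral equals $2\pi n\cdot\int\chi^2v$, while the error term is bounded in $n$. A suitable large $n$ makes the expression non-zero. ∎

## 5. Appendix: elliptic equations and the map $\Psi$

We use the following standard consequences of elliptic regularity, the maximum principle and the Fredholm alternative [11, Chapters 6, 8 and 9]. For $b\in\mathcal C$ and $1<p<\infty$, the kernel of $L_b$ in $W^{2,p}$ consists of the constants. The kernel of $L_b^*$ in $L^p$ is spanned by a continuous, strictly positive probability density $\mu_b$. The operator $G_b:L^p\to W^{2,p}$ is bounded, so $\|G_bg\|_\infty+\|\nabla G_bg\|_\infty\lesssim\|g\|_p$ for $p>d$. If $b$ and $g$ are Hölder continuous, then $G_bg\in C^2$. If $b$ is smooth, then $G_b:H^t\to H^{t+2}$ is bounded for all real $t$.

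For $b,b'\in\mathcal C$ we have $-L_{b'}G_bg=g-\mu_b(g)-(b'-b)\cdot\nabla G_bg$. Applying $\mu_{b'}$ and $G_{b'}$ to this identity gives
$$\mu_{b'}(g)-\mu_b(g)=\mu_{b'}\big((b'-b)\cdot\nabla G_bg\big),\tag{27}$$
$$G_{b'}g-G_bg=G_{b'}\big((b'-b)\cdot\nabla G_bg\big).\tag{28}$$
For the zero drift, $G_b$ equals $-2\Delta^{-1}$.

*Proof of Proposition 1.* (i) The map $\Psi$ is quadratic on $\mathcal C$, with derivative
$$\Psi'(b)h=h+2\nabla\Delta^{-1}(b\cdot h).$$
Using (28) for the pairs $(0,b)$ and $(b,0)$ shows that $R_b$ is a two-sided inverse of $\Psi'(b)$. So $\Psi$ is a local diffeomorphism. It is injective, because $\Psi(b)-\Psi(b')=\Psi'(\frac{b+b'}2)(b-b')$.

We next prove the growth bound. Let $w=\Psi(b)$, $\chi=-\Delta^{-1}|b|^2$ and $\Lambda=\frac12\|b\|_2^2$. The positive function $\psi=e^\chi$ lies in every $W^{2,p}$ and solves
$$L_w\psi+(\tfrac12|w|^2-\Lambda)\psi=0 .$$
Integrating against $\mu_w$ gives $0\le\Lambda\le\frac12\|w\|_\infty^2$. Put $\lambda=1+\|w\|_\infty$. For each $x$, the function $y\mapsto\psi(x+y/\lambda)$ solves an equation with principal part $\frac12\Delta$ and lower order coefficients bounded by one. Harnack's inequality and the interior $W^{2,p}$ estimate [11, Theorems 8.20 and 9.11], with $p>d$, give $|\nabla\psi(x)|\le C_d\lambda\psi(x)$. As $b=w+\nabla\log\psi$, we obtain $\|b\|_\infty\lesssim1+\|w\|_\infty$.

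If $\Psi(b_n)$ converges in $\mathcal C$, then $(b_n)$ is bounded by this estimate. By compactness of $\nabla\Delta^{-1}$, the sequence $b_n=\Psi(b_n)-\nabla\Delta^{-1}|b_n|^2$ has a convergent subsequence. The range of $\Psi$ is thus closed as well as open, so it equals $\mathcal C$.

(ii) The operator $y\mapsto y-\mathcal K(by)$ on continuous functions is a compact perturbation of the identity. An element of its kernel has integral zero and is annihilated by $L_b^*$, so it vanishes. The operator is therefore invertible. By (5), $b\mapsto\mu_b=(I-\mathcal Kb)^{-1}1$ is smooth, and its derivative
$$\dot\mu_b[h]=(I-\mathcal Kb)^{-1}\mathcal K(\mu_bh)$$
is compact. By (27), $\langle\dot\mu_b[h],g\rangle=\mu_b(h\cdot\nabla G_bg)$.

Now let $b=b_w$ and $u=G_b(b\cdot\phi)$. The derivative of $\Lambda$ in direction $\phi$ is
$$\langle b,R_b\phi\rangle=\int b\cdot\phi+\int L_bu=\mu_b(b\cdot\phi)=\langle m(w),\phi\rangle .$$
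By the chain rule, $H(w)\phi=\mu_bR_b\phi+b\,\dot\mu_b[R_b\phi]$. Pairing with $\phi'$ gives (6).

Both $R_b-I$ and $\dot\mu_b$ are compact, so $H(w)-\mu_b$ is compact. By (6) and the injectivity of $R_b$, the operator $H(w)$ is injective, and hence invertible. Finally, (28) shows that the $L^2$ operator norm of $\nabla G_b$ is locally bounded in $b\in\mathcal C$. This gives the last assertion. ∎
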